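\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\bbS{\mathbb{S}}
\def\ind{\mathbf{1}}
\def\Loss{{\sf Loss}}
\def\normal{{\sf N}}
\def\ok{^{\otimes k}}
\def\bA{\mathbf{A}}
\def\bG{\mathbf{G}}
\def\bT{\mathbf{T}}
\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}
\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bvz{\mathbf{v}_0}
\def\hbv{\widehat{\mathbf{v}}}
\def\vML{\widehat{\mathbf{v}}^{\rm ML}}

\title{A short proof of the maximum likelihood bound for tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a rank-one tensor of order $k$ in Gaussian noise. Montanari and Richard proved that maximum likelihood succeeds once the signal-to-noise ratio exceeds an explicit constant $\mu_k\sim\sqrt{k\log k}$, which for even $k$ is the limiting operator norm of the noise. Their argument imports the count of critical points of a spin glass and, to identify the limit, the Parisi formula.

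We prove the error bound and identify the limit in about a page each, with estimates valid in every dimension. The error bound needs Slepian's inequality and one chi-square integral, and shortens a comparison argument of Stojnic. For the matching lower bound on the norm, which has been the hard direction, we give a new argument. It uses only the convexity of $x\mapsto x^k$ and a shift of the Gaussian measure.
\end{abstract}

\section{Introduction}

Tensor PCA is the task of recovering a unit vector $\bvz\in\reals^n$ from a noisy copy of its $k$-th tensor power. In the model of Montanari and Richard \cite{MR14}, one observes
\begin{align}\tag*{Spiked Tensor Model}
\bX=\beta\,\bvz\ok+\bZ\,,
\end{align}
where $\beta>0$ and $\bZ$ is the symmetric Gaussian tensor defined below. The maximum likelihood estimator is any
\begin{align}\tag*{Tensor PCA}
\vML\in\arg\max\big\{\<\bX,\bv\ok\>:\ \|\bv\|_2=1\big\}\,.
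\end{align}
The main statistical result of \cite{MR14} says that the squared error of $\vML$ is essentially at most $2\mu_k/\beta$, so a bounded signal-to-noise ratio is enough in any dimension. It consists of their Theorem 2, which is the error bound, and their Lemma 2.1, which introduces $\mu_k$ as the asymptotic norm of $\bZ$. Nearly all of the difficulty lies in the lemma, which is taken from spin glass theory.

We prove both statements directly.
\begin{description}
\item[Error of maximum likelihood.] We obtain the bound of \cite{MR14} with the same constant $\mu_k$, a smaller failure probability, and no condition on $n$. The only result quoted is Slepian's inequality. No limit is taken, and concentration of measure is not used.

\item[Norm of the noise.] For even $k$ we show that $\E\|\bZ\|_{op}\ge\mu_k(1-4/\sqrt n)$. The proof plants a spike and replaces it by a tangent approximation. It involves no random matrices, moments of critical point counts, or Gibbs measures.
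\end{description}
Both arguments lead to the same expression,
\begin{align}\label{eq:mu}
\mu_k^2=k\,\inf_{z>0}\Big(1+\frac kz\Big)\log(1+z)\,,
\end{align}
which explains why the two bounds match. The table compares the ingredients.

\begin{center}
\small
\begin{tabular}{|p{2.3cm}|p{3.3cm}|p{4.7cm}|p{3.9cm}|}
\hline
Bound on noise & Used in \cite{MR14} & Simplest earlier proof we know & This paper\\
\hline
Upper & Kac--Rice formula, GOE large deviations & Gaussian comparison, a limiting Laplace transform, two nested optimizations \cite{Sto25} & The same comparison, one chi-square integral\\
\hline
Lower & Parisi formula & Kac--Rice formula, truncated second moment, Guerra's bound \cite{HS23} & Convexity of $x^k$, one Gaussian shift\\
\hline
\end{tabular}
\end{center}

For completeness we add a short standard proof of the converse bound of \cite{MR14}. We do not discuss the polynomial-time algorithms of that paper. The statements are in Section \ref{sec:ideal} and the proofs are in the appendices.

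\subsection{Notations}

Throughout, $k\ge2$ and $\bbS^{n-1}$ is the unit sphere of $\reals^n$. We write $\<\cdot,\cdot\>$ for the entrywise inner product of vectors or tensors, and $\|\cdot\|_F$ for the associated tensor norm. For $\bA\in\bigotimes^k\reals^n$ we set
\begin{align*}
M(\bA)\equiv\max_{\bv\in\bbS^{n-1}}\<\bA,\bv\ok\>\,.
\end{align*}
The operator norm of a symmetric tensor is $\|\bA\|_{op}=\max\{M(\bA),M(-\bA)\}$.

The tensor $\bG\in\bigotimes^k\reals^n$ has i.i.d.\ $\normal(0,1)$ entries, and $\bZ$ is the average of $\sqrt{k/n}\,\bG$ over the $k!$ permutations of its indices. Therefore, for all vectors $\bv,\bw$,
\begin{align*}
\<\bZ,\bv\ok\>=\sqrt{k/n}\,\<\bG,\bv\ok\>\,,\qquad
\E\big\{\<\bG,\bv\ok\>\<\bG,\bw\ok\>\big\}=\<\bv,\bw\>^k\,.
\end{align*}
The error of a unit vector $\hbv$ is $\Loss(\hbv,\bvz)\equiv2-2|\<\hbv,\bvz\>|$. Finally, $x_+\equiv\max(x,0)$.

\section{Ideal estimation}\label{sec:ideal}

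The three statements below are numbered as their counterparts in \cite{MR14}. The first says that $\beta$ must be at least of order $\sqrt k$.

\begin{theorem}\label{th:converse}
Let $\bvz$ be uniform on $\bbS^{n-1}$ and independent of $\bZ$. If $n\ge4$ and $\beta\le\sqrt{k/10}$, then every estimator $\hbv(\bX)\in\bbS^{n-1}$ has $\E\,\Loss(\hbv,\bvz)\ge1/2$.
\end{theorem}

The constant in the positive result is defined in \cite{MR14} as follows. For $x\ge2\sqrt{k-1}$, let
\begin{align}\label{eq:g}
g_k(x)\equiv\frac12\Big\{\frac{2-k}{k}-\log\frac{k\zeta^2}{2}+\frac{k-1}{2}\zeta^2-\frac{2}{k^2\zeta^2}\Big\}\,,\qquad
\zeta\equiv\frac{x-\sqrt{x^2-4(k-1)}}{(k-1)\sqrt{2k}}\,.
\end{align}
Then $\mu_k$ is the unique zero of $g_k$ in $[2\sqrt{k-1},\infty)$. For example $\mu_2=2$, $\mu_3\approx2.870$ and $\mu_4\approx3.588$. We start from this definition and derive Eq.~(\ref{eq:mu}) from it.

\begin{lemma}\label{lem:norm}
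For all $n\ge1$ and $s>0$,
\begin{align}
\prob\big(\|\bZ\|_{op}\ge\mu_k+s\big)&\le2\,e^{-ns^2/(2k)}&&\mbox{(any $k$),}\label{eq:upper}\\
\E\|\bZ\|_{op}&\ge\mu_k\big(1-4/\sqrt n\big)&&\mbox{($k$ even).}\label{eq:lower}
\end{align}
Almost surely, $\limsup_{n\to\infty}\|\bZ\|_{op}\le\mu_k$ for every $k$, and $\|\bZ\|_{op}\to\mu_k$ for even $k$. Moreover, Eq.~(\ref{eq:mu}) holds, and $\mu_k/\sqrt{k\log k}\to1$ as $k\to\infty$.
\end{lemma}

The idea behind Eq.~(\ref{eq:lower}) is to add a spike to the noise and raise its strength from zero to infinity. The maximum then grows at a rate equal to the $k$-th power of the correlation between the maximizer and the spike. We show that a maximizer whose value is below $\mu_k$ is very unlikely to be correlated with the spike. So the maximum can hardly grow while it is below $\mu_k$. Since it tends to infinity, it cannot have started far below $\mu_k$.

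The main theorem is the following.

\begin{theorem}\label{th:ML}
For all $n\ge1$, $\bvz\in\bbS^{n-1}$, $\beta>0$ and $s>0$, with probability at least $1-2e^{-ns^2/(8k)}$,
\begin{align*}
\Loss(\vML,\bvz)\le\frac2\beta\,(\mu_k+s)\,.
\end{align*}
\end{theorem}

In \cite{MR14} this is stated for $\beta\ge\mu_k$ and large $n$, with $16k$ in place of $8k$. Our proof is contained in Appendix \ref{app:ML} and is independent of the other appendices.

\subsection{Historical background}

The function $\bv\mapsto\<\bZ,\bv\ok\>$ is the energy of the spherical pure $k$-spin glass, which Crisanti and Sommers \cite{CS92} solved by the replica method. Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC13} showed that $g_k$ is the exponential growth rate of its mean number of local maxima. This gives the upper bound used in \cite{MR14}. Aza\"is, Dalmao and De Castro \cite{ADD26} develop that approach at finite $n$. Nets \cite{TS14}, PAC-Bayesian bounds \cite{Ade25} and moments \cite{DM26} give more elementary bounds on tensor norms, but to our knowledge they do not reach $\mu_k$ at fixed $k$.

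The closest predecessor of Appendix \ref{app:ML} is the work of Stojnic \cite[Corollary 2 and Theorem 2]{Sto25}. A comparison with a linear process was already tried in \cite{MR14}, where the Sudakov--Fernique inequality gave $k$ instead of $\mu_k$. Stojnic equalized the variances with an auxiliary Gaussian variable, in the manner of Gordon \cite{Gor85}, compared exponential moments, and obtained the rate $g_k$ as $n\to\infty$. The comparison in Lemma \ref{lem:tail} is his, and our quadratic bound on $\|\bg\|_2$ also underlies the limit formula he quotes. On this side we shorten his proof and claim no new method. A single parameter $z$ replaces the limit and both optimizations, and gives a finite-$n$ tail bound that can be used as it stands. The optimality inequality (\ref{eq:basic}) is from \cite{MR14}.

The lower bound for even $k$ was deduced in \cite{ABC13} from Talagrand's proof of the spherical Parisi formula \cite{Tal06}. Subag proved it by a second moment computation for critical points \cite{Sub17}, and again through the TAP representation \cite{Sub21}. The expression in Eq.~(\ref{eq:mu}), at its stationary point, can be read from \cite[Proposition 3]{Sub21} with $q=z/(1+z)$. Huang and Sellke \cite{HS23} simplified the second moment method by a truncation. These three papers also treat odd $k$, where neither \cite[Lemma 2.1]{MR14} nor our lemma asserts a lower bound. We have not found the argument of Appendix \ref{app:norm} in the literature.

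The exact threshold of maximum likelihood, which is smaller than $\mu_k$, was determined by Jagannath, Lopatto and Miolane \cite{JLM20} with spin glass methods. They too use the standard fact that the derivative of the maximum in the spike strength is the $k$-th power of the correlation.

\appendix

\section{Maximum likelihood: Proof of Theorem \ref{th:ML}}\label{app:ML}

\subsection{A change of variable}\label{app:calculus}

For $z\ge0$, define
\begin{align*}
x(z)&\equiv\frac{z+k}{\sqrt{1+z}}\,,&
h(z)&\equiv\log(1+z)-\frac{z(z+k)}{k(1+z)}\,,\\
\intertext{so that}
x'(z)&=\frac{z+2-k}{2(1+z)^{3/2}}\,,&
h'(z)&=-\frac{z\,(z+2-k)}{k(1+z)^2}\,.
\end{align*}
The map $x(\cdot)$ is an increasing bijection from $[k-2,\infty)$ to $[2\sqrt{k-1},\infty)$. Substituting it in Eq.~(\ref{eq:g}) gives $\zeta^2=2/(k(1+z))$, and hence
\begin{align*}
g_k(x(z))=h(z)/2\qquad\mbox{for }z\ge k-2\,.
\end{align*}
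The function $h$ vanishes at $0$, increases on $[0,k-2]$, and then decreases to $-\infty$. It thus has a unique zero $z_*\ge k-2$, and $\mu_k=x(z_*)$. At $x=x(z)$ with $z>z_*$,
\begin{align*}
g_k'(x)=\frac{h'(z)}{2x'(z)}=\frac1{\sqrt{1+z}}-\frac xk\le\frac{\mu_k-x}{k}\,,
\end{align*}
because $\mu_k/k\ge1/\sqrt{1+z_*}$. Integrating from $\mu_k$, we get
\begin{align}\label{eq:quadratic}
g_k(\mu_k+s)\le-s^2/(2k)\qquad\mbox{for }s\ge0\,.
\end{align}

\subsection{The upper tail}

We use Slepian's inequality \cite{Sle62} in the following form. Let $(A_\bv)$ and $(B_\bv)$ be centered Gaussian processes on $\bbS^{n-1}$ with continuous paths. If $\E A_\bv^2=\E B_\bv^2$ and $\E A_\bv A_\bw\ge\E B_\bv B_\bw$ for all $\bv,\bw$, then $\prob(\max A>t)\le\prob(\max B>t)$ for all $t$. In particular, $\E e^{c\max A}\le\E e^{c\max B}$ for $c\ge0$.

\begin{lemma}\label{lem:tail}
For all $n\ge1$ and $s>0$, we have $\prob\big(M(\bZ)\ge\mu_k+s\big)\le e^{n\,g_k(\mu_k+s)}\le e^{-ns^2/(2k)}$.
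\end{lemma}

\begin{proof}
Take $\xi\sim\normal(0,1)$ independent of $\bG$, take $\bg\sim\normal(0,{\rm I}_n)$, and set
\begin{align*}
A_\bv=\<\bG,\bv\ok\>+\sqrt{k-1}\,\xi\,,\qquad B_\bv=\sqrt k\,\<\bg,\bv\>\,.
\end{align*}
Both have variance $k$. With $q=\<\bv,\bw\>$, their covariances satisfy $q^k+k-1\ge kq$, since $1-q^k=(1-q)(1+q+\dots+q^{k-1})\le k(1-q)$. So Slepian's inequality applies. For $c,z>0$ we have
\begin{align*}
c\max B=c\sqrt k\,\|\bg\|_2\le\frac{z\,\|\bg\|_2^2}{2(1+z)}+\frac{c^2k(1+z)}{2z}\,,\qquad
\E\exp\Big\{\frac{z\,\|\bg\|_2^2}{2(1+z)}\Big\}=(1+z)^{n/2}\,.
\end{align*}
Since $\E e^{c\max A}=e^{c^2(k-1)/2}\,\E e^{cM(\bG)}$, it follows that
\begin{align*}
\E\,e^{cM(\bG)}\le(1+z)^{n/2}\,e^{c^2(1+k/z)/2}\,.
\end{align*}
Choose $z>z_*$ with $x(z)=\mu_k+s$, and put $t=x(z)\sqrt{n/k}$. Markov's inequality with $c=t/(1+k/z)$ gives
\begin{align*}
\prob\big(M(\bZ)\ge\mu_k+s\big)=\prob\big(M(\bG)\ge t\big)\le(1+z)^{n/2}\exp\Big\{-\frac{t^2}{2(1+k/z)}\Big\}=e^{n\,h(z)/2}\,.
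\end{align*}
This is the first inequality, and Eq.~(\ref{eq:quadratic}) gives the second.
\end{proof}

\subsection{Proof of Theorem \ref{th:ML}}

Let $q=\<\vML,\bvz\>$. The objective is at least as large at $\vML$ as at $\bvz$, so $\beta q^k+M(\bZ)\ge\beta+\<\bZ,\bvz\ok\>$. As $q^k\le|q|$, this yields
\begin{align}\label{eq:basic}
\frac\beta2\,\Loss(\vML,\bvz)=\beta(1-|q|)\le M(\bZ)-\<\bZ,\bvz\ok\>\,.
\end{align}
Each of the events $\{M(\bZ)\ge\mu_k+s/2\}$ and $\{\<\bZ,\bvz\ok\>\le-s/2\}$ has probability at most $e^{-ns^2/(8k)}$. For the first this is Lemma \ref{lem:tail}, and for the second it holds because $\<\bZ,\bvz\ok\>\sim\normal(0,k/n)$. Outside these two events, the right-hand side of Eq.~(\ref{eq:basic}) is at most $\mu_k+s$. \qed

\section{Operator norm: Proof of Lemma \ref{lem:norm}}\label{app:norm}

\subsection{Replacing a spike by its tangent}

In this subsection $k$ is even and $n\ge3$. The function $M$ is convex, and every maximizer $\bv$ for $\bA$ gives a subgradient $\bv\ok$ at $\bA$. A convex function is differentiable almost everywhere. Hence, for Lebesgue-almost every $\bA$, the maximizer $\bv(\bA)$ is unique up to sign.

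Fix $\bu\in\bbS^{n-1}$. For $\lambda\ge0$, define
\begin{align*}
\bG_\lambda\equiv\bG+\lambda\bu\ok\,,\qquad
m_\lambda\equiv|\<\bu,\bv(\bG_\lambda)\>|\,,\qquad
m\equiv m_0\,,\qquad
\sigma^2\equiv1+k\,\frac{1-m^2}{m^2}\,.
\end{align*}
By rotation invariance, $m$ is distributed as the absolute value of a coordinate of a uniform unit vector. Its density on $(0,1)$ is
\begin{align}\label{eq:density}
C_n(1-y^2)^{(n-3)/2}\,,\qquad C_n=\frac{2\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac{2n}\pi}\,.
\end{align}
The next lemma controls the spiked problem in terms of this one variable.

\begin{lemma}\label{lem:tangent}
For all $\lambda\ge0$ and $t\in\reals$,
\begin{align*}
\E\Big[m_\lambda^k\,\ind\{M(\bG_\lambda)\le t\}\Big]\le
\E\Big[m^k\exp\Big\{\lambda m^k\,t-\tfrac12(\lambda m^k)^2\sigma^2\Big\}\Big]\,.
\end{align*}
\end{lemma}

\begin{proof}
For $\bv\in\bbS^{n-1}$, let $\bp=\<\bu,\bv\>\bv$, and expand $\bu\ok$ to first order around $\bp$:
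\begin{align}\label{eq:T}
\bT_\bv\equiv\bp\ok+\sum_{j=1}^k\bp^{\otimes(j-1)}\otimes(\bu-\bp)\otimes\bp^{\otimes(k-j)}\,.
\end{align}
This tensor is a continuous even function of $\bv$. Given $\bw\in\bbS^{n-1}$, write $a=\<\bp,\bw\>$ and $b=\<\bu,\bw\>$. By the convexity of $x\mapsto x^k$,
\begin{align*}
\<\bT_\bv,\bw\ok\>=a^k+ka^{k-1}(b-a)\le b^k=\<\bu\ok,\bw\ok\>\,,
\end{align*}
with equality at $\bw=\bv$. Replacing $\bu\ok$ by $\bT_\bv$ therefore leaves the objective unchanged at $\bv$ and does not increase it elsewhere. So a maximizer $\bv$ for $\bG_\lambda$ is also a maximizer for $\bG+\lambda\bT_\bv$, with the same value.

We first use this on a finite set $S\subset\bbS^{n-1}$ without antipodal pairs. Write $M_S$ and $\bv_S$ for the maximum and the maximizer over $S$. Ties have probability zero under any fixed shift of $\bG$. For each $\bv\in S$, the previous observation and the formula for a shifted Gaussian density give
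\begin{align*}
\prob\big(\bv_S(\bG_\lambda)=\bv,\ M_S(\bG_\lambda)\le t\big)
&\le\prob\big(\bv_S(\bG+\lambda\bT_\bv)=\bv,\ M_S(\bG+\lambda\bT_\bv)\le t\big)\\
&=\E\Big[\ind\{\bv_S(\bG)=\bv,\ M_S(\bG)\le t\}\,e^{\lambda\<\bG,\bT_\bv\>-\lambda^2\|\bT_\bv\|_F^2/2}\Big]\,.
\end{align*}
Multiply by $\<\bu,\bv\>^k$, sum over $\bv\in S$, and let $S$ increase to a dense set. Almost surely the maximizers converge up to sign, by uniqueness. The indicators of $\{M_S\le t\}$ converge because $M_S\uparrow M$. The integrands are at most $e^{C\|\bG\|_F}$ with $C=\lambda\max_\bv\|\bT_\bv\|_F$. By dominated convergence, with $\bT=\bT_{\bv(\bG)}$,
\begin{align*}
\E\Big[m_\lambda^k\,\ind\{M(\bG_\lambda)\le t\}\Big]\le
\E\Big[m^k\,\ind\{M(\bG)\le t\}\,e^{\lambda\<\bG,\bT\>-\lambda^2\|\bT\|_F^2/2}\Big]\,.
\end{align*}

It remains to evaluate the exponent. As $\bu-\bp\perp\bv$, the $k+1$ terms in Eq.~(\ref{eq:T}) are orthogonal, so
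\begin{align*}
\|\bT\|_F^2=m^{2k}+km^{2k-2}(1-m^2)=m^{2k}\sigma^2\,.
\end{align*}
The inner product of $\bG$ with the sum over $j$ in Eq.~(\ref{eq:T}) is a multiple of the derivative of $\bw\mapsto\<\bG,\bw\ok\>$ at $\bv$ in the tangent direction $\bu-\bp$. This derivative vanishes at the maximizer $\bv(\bG)$. Hence $\<\bG,\bT\>=m^kM(\bG)$, which is at most $m^kt$ when $M(\bG)\le t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:norm}}

\paragraph{The constant.}
The derivative of $(1+k/z)\log(1+z)$ is $-k\,h(z)/z^2$. By Section \ref{app:calculus}, the infimum of this function is therefore its limit at $z_*$. Since $h(z_*)=0$, that limit is $(z_*+k)^2/(k(1+z_*))=\mu_k^2/k$. (For $k=2$ we have $z_*=0$ and the limit is $2$.) This proves Eq.~(\ref{eq:mu}). It follows that
\begin{align*}
\log(1+k)\le\frac{\mu_k^2}{k}\le\Big(1+\frac1{\log k}\Big)\log(1+k\log k)\,.
\end{align*}
On the right we took $z=k\log k$. On the left we used that $\log(1+z)$ is increasing for $z\ge k$, and that $z^{-1}\log(1+z)$ is decreasing for $z\le k$. Thus $\mu_k/\sqrt{k\log k}\to1$, and also $\mu_k\ge\sqrt k$.

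\paragraph{The lower bound.}
Let $k$ be even. Eq.~(\ref{eq:lower}) is trivial for $n\le2$, so assume $n\ge3$. The function $\lambda\mapsto M(\bG_\lambda)$ is convex, nondecreasing and Lipschitz, and it tends to infinity. It has $m_\lambda^k$ as a subgradient, hence as its derivative almost everywhere. Therefore
\begin{align*}
\big(t-M(\bG)\big)_+=\int_0^\infty m_\lambda^k\,\ind\{M(\bG_\lambda)\le t\}\,{\rm d}\lambda\,.
\end{align*}
Take expectations, apply Lemma \ref{lem:tangent}, and substitute $c=\lambda m^k$:
\begin{align}\label{eq:deficit}
\E\big(t-M(\bG)\big)_+\le\E\int_{-\infty}^\infty e^{ct-c^2\sigma^2/2}\,{\rm d}c
=\E\Big[\frac{\sqrt{2\pi}}{\sigma}\,e^{t^2/(2\sigma^2)}\Big]\,.
\end{align}
We have $1/\sigma\le m$. Also, Eq.~(\ref{eq:mu}) with $z=m^2/(1-m^2)$ gives $\mu_k^2/k\le-\sigma^2\log(1-m^2)$. For the choice $t=\mu_k\sqrt{(n-1-\sqrt n)/k}$, this means
\begin{align*}
e^{t^2/(2\sigma^2)}\le(1-m^2)^{-(n-1-\sqrt n)/2}\,.
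\end{align*}
Inserting these two bounds and the density (\ref{eq:density}) in Eq.~(\ref{eq:deficit}), we find
\begin{align*}
\E\big(t-M(\bG)\big)_+\le2\sqrt n\int_0^1y\,(1-y^2)^{\sqrt n/2-1}\,{\rm d}y=2\,.
\end{align*}
So $\E M(\bG)\ge t-2$. Since $\sqrt{1-\delta}\ge1-\delta$ on $[0,1]$ and $\sqrt k\le\mu_k$,
\begin{align*}
\E\|\bZ\|_{op}\ge\sqrt{\frac kn}\,\E M(\bG)\ge\mu_k\sqrt{1-\frac{1+\sqrt n}{n}}-2\sqrt{\frac kn}\ge\mu_k\Big(1-\frac4{\sqrt n}\Big)\,.
\end{align*}

\paragraph{The limits.}
Eq.~(\ref{eq:upper}) is Lemma \ref{lem:tail} applied to $\bZ$ and $-\bZ$, and the Borel--Cantelli lemma gives $\limsup_n\|\bZ\|_{op}\le\mu_k$. Next, $\|\bZ\|_{op}$ is a $\sqrt{k/n}$-Lipschitz function of $\bG$. The concentration inequality for Lipschitz functions of a standard Gaussian vector \cite{Led01} therefore reads
\begin{align*}
\prob\big(\big|\|\bZ\|_{op}-\E\|\bZ\|_{op}\big|\ge s\big)\le2e^{-ns^2/(2k)}\,.
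\end{align*}
This is the one remaining assertion of \cite[Lemma 2.1]{MR14}. With Eq.~(\ref{eq:lower}) and Borel--Cantelli, it gives $\liminf_n\|\bZ\|_{op}\ge\mu_k$ almost surely for even $k$. \qed

\section{Information theoretic bound: Proof of Theorem \ref{th:converse}}

We use the usual variational bound for relative entropy. Put $\lambda=\beta\sqrt{n/k}$, so that $\bX$ is a function of $\bG+\lambda\bvz\ok$, and let $q=\<\hbv,\bvz\>$. Let $L$ be the density of the law of $(\bvz,\bG+\lambda\bvz\ok)$ with respect to the law of $(\bvz,\bG)$, and write $\E_0$ for expectation under the latter. Then $\E\log L=\lambda^2/2$.

Under $\E_0$ the estimator is independent of $\bvz$, so $q$ is distributed as a coordinate of a uniform unit vector. Its odd moments vanish and $\E_0\,q^{2j}\le(2j-1)!!/n^j$. Hence $\E_0\,e^{\theta|q|}\le2e^{\theta^2/(2n)}$ for $\theta\ge0$. By Jensen's inequality,
\begin{align*}
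\theta\,\E|q|-\frac{\lambda^2}2\le\log\E\big[e^{\theta|q|}/L\big]=\log\E_0\,e^{\theta|q|}\le\log2+\frac{\theta^2}{2n}\,.
\end{align*}
Taking $\theta=n\,\E|q|$ gives $(\E|q|)^2\le\beta^2/k+(2\log2)/n<0.45$. So $\E|q|\le3/4$ and $\E\,\Loss(\hbv,\bvz)\ge1/2$. \qed

\end{document}
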